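\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\BB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf The Critical Inertia for Fictitious Play with Full Memory\\
in Extensive-Form Games with Identical Interests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Castiglione and Arslan showed that fictitious play with inertia and fading memory settles on a single play-path in every extensive-form game with identical interests and no payoff ties. They left open whether inertia alone suffices. We show that their constant inertia does not, and we find the power law that does. Let beliefs be unweighted empirical frequencies, and let a suboptimal move be revised in round $t$ with probability proportional to $t^{-\theta}$. For every $\theta\in[0,1)$, there are games without ties in which, with probability arbitrarily close to one, play never settles and beliefs stay away from equilibrium. This occurs on an open set of payoffs, with initial beliefs matched to the payoffs. For $\theta=1$, play settles almost surely at an agent-form equilibrium in every game without ties, and no other exponent has this property. Finally, constant inertia suffices in multistage games with observed actions: for all payoffs without ties if at most two players move at a time, and in general for almost all payoffs, given the initial beliefs.
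\end{abstract}

\section{Introduction}

In \emph{Fictitious Play (FP)}, each player best replies to the empirical frequencies of past moves \cite{brown}. These frequencies approach the set of equilibria in zero-sum games \cite{robinson} and in games with identical interests \cite{ms}. The moves themselves need not converge, and players with a common payoff may miscoordinate in every round \cite{fk93}.

The standard remedy is \emph{inertia}: a player sometimes repeats a move that is no longer optimal. Combined with finite or fading memory, inertia leads to pure equilibria in broad classes of normal-form games \cite{young,sekr}. Less is known when no observation is discounted. Inertia alone suffices in potential games without ties if players track the \emph{joint} frequencies of their opponents' moves \cite{mas}. For the usual independent beliefs, continuous-time FP converges to a pure equilibrium from almost every initial condition in almost every potential game \cite{smk}. Vanishing best-reply probabilities are used in \cite{skx} to make the players' mixed strategies approach equilibrium.

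In an extensive-form game, only the moves on the realized play-path are observed; see \cite{fk95} for the consequences for learning, and \cite{hjs} for FP as a model of preplay reasoning. Castiglione and Arslan \cite{ca} study the FP process in which the belief about an information set is updated only when that set is visited. With constant inertia and exponentially fading memory, they prove that play settles on one path in every identical-interest game without payoff ties. They name the removal of fading memory as an open problem.

We present three main results. The first answers this problem in the negative. Play can fail to settle not only under constant inertia, but whenever the probability of revising a suboptimal move in round $t$ is at least of order $t^{-\theta}$, for a fixed $\theta<1$. Each player in our games moves at most once per round, and the probability of failure can be made arbitrarily close to one. The payoffs can range over an open set, so no genericity assumption on payoffs yields convergence from all initial beliefs. Alternatively, the initial beliefs can be uniform. The construction does require exact linear relations between the payoffs and the initial beliefs.

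The second result shows that revision probabilities of order $1/t$ make play settle, with full memory, in every identical-interest game without ties. Its proof carries the argument of \cite{ca} over to a logarithmic time scale. Consequently, $\theta=1$ is the only exponent for which play always settles at an agent-form equilibrium.

The third result shows that constant inertia suffices in multistage games with observed actions. This holds for all payoffs without ties when each stage has at most two movers. For any number of movers, it holds for almost all payoffs, given the initial beliefs. The proof combines the improvement principle of Monderer and Sela \cite{msela}, see also \cite{berger}, with the use of inertia in \cite{mas}.

Section~\ref{sec:setup} describes the model. The three results are proved in Sections~\ref{sec:neg}, \ref{sec:crit} and~\ref{sec:obs}. Section~\ref{sec:concl} lists the questions that remain.

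\section{Setup}
\label{sec:setup}

\subsection{Stage Game}

We use the model of \cite{ca}: a finite game tree with perfect recall and no chance moves. Let $H$ be the set of information sets, $A^h$ the set of moves at $h\in H$, and $Z$ the set of terminal nodes, which we identify with play-paths. All players have the same payoff $u\in\RR^Z$. We say that $u$ has \emph{no ties} if its entries are distinct.

A joint strategy $f$ assigns a distribution $f(\cdot|h)$ on $A^h$ to every $h$. Let $P_f[z]$ be the product of the probabilities of the moves leading to $z$, and let $u(f)=\sum_z u(z)P_f[z]$. The strategy $(a,f^{-h})$ plays $a$ at $h$ and agrees with $f$ elsewhere. The best replies and the optimality gap at $h$ are
\[
BR^h(f)=\operatorname*{arg\,max}_{a\in A^h}u(a,f^{-h}),\qquad
V_f(h)=\max_{a\in A^h}u(a,f^{-h})-u(f).
\]

\begin{definition}
The set of \emph{agent-form equilibria} is $\OO=\{f: V_f(h)=0\text{ for all }h\in H\}$.
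\end{definition}

\begin{remark}
Every Nash equilibrium lies in $\OO$. The converse holds if no player moves twice on any path. It is stated in \cite{ca} for all games of perfect recall, but it can fail there. Let one player either stop and receive $1$, or continue and then choose between $0$ and $2$. The strategy that stops and would choose $0$ lies in $\OO$ and is not optimal. We therefore state our results in terms of $\OO$.
\end{remark}

\subsection{Repeated Game and Fictitious Play with Inertia}

The game is played in rounds $t=1,2,\dots$, starting from a belief $f_1$ and stored moves $a_1=(a_1^h)_{h\in H}$. Memory is \emph{full}: $f_t(\cdot|h)$ is the unweighted empirical frequency of the moves made at $h$ before round $t$. It equals $f_1(\cdot|h)$ if $h$ has not yet been visited.

The moves $a_1$ are used in round~$1$. In round $t\geq2$, each $h$ has a coin that succeeds with probability $\beta_t^h$, and all coins are independent. We call $h$ \emph{dissatisfied} if $a_{t-1}^h\notin BR^h(f_t)$. If $h$ is reached, is dissatisfied, and its coin succeeds, then $h$ \emph{revises}: $a_t^h$ is an element of $BR^h(f_t)$, selected by any rule that depends on the past. Otherwise $a_t^h=a_{t-1}^h$. The moves $a_t$ determine the play-path $z_t$. The inertia of \cite{ca} is the case $\beta_t^h=1-\alpha^h$ with $\alpha^h\in(0,1)$.

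We say that play \emph{settles} if $z_t$ is eventually constant or, equivalently, if there are finitely many revisions.

\begin{lemma}
\label{lem:limit}
Suppose that $\sum_t\beta_t^h=\infty$ for every $h$. Almost surely, if play settles on $z^*$, then $f_t$ converges to some $f^*\in\OO$ with $P_{f^*}[z^*]=1$.
\end{lemma}

\begin{proof}
The beliefs along $z^*$ converge to point masses, and the other beliefs are eventually constant. Information sets off $z^*$ are not reached under $f^*$, so their gaps vanish. An information set on $z^*$ with a positive gap would be dissatisfied in all late rounds. Its coin succeeds infinitely often, so it would revise.
\end{proof}

\section{Nonconvergence of FP with Inertia and Full Memory}
\label{sec:neg}

\begin{theorem}
\label{th:neg}
Let $\theta\in[0,1)$ and $\gamma,\eta\in(0,1)$. There exist a game tree in which the players are called in a fixed order, each at most once per round, stored moves $a_1$, and a set $\BB$ of pairs $(u,f_1)$ with the following properties.
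\begin{enumerate}
\item[(a)] For every $u$ in a nonempty open subset of $\RR^Z$, there is an $f_1$ with $(u,f_1)\in\BB$. For every completely mixed $f_1$, there is a $u$ without ties with $(u,f_1)\in\BB$.
\item[(b)] Let $(u,f_1)\in\BB$, and let $\beta_t^h\geq\gamma t^{-\theta}$ for all $h$ and $t$. Then, with probability at least $1-\eta$, play never settles and
\[
\liminf_{t\to\infty}\sum_{h\in H}V_{f_t}(h)\geq\frac14 .
\]
This probability remains positive under the weaker condition $\inf_{h,t}t^{\theta}\beta_t^h>0$.
\end{enumerate}
\end{theorem}

The construction rests on two observations. First, a move made once in $n$ visits has empirical frequency $1/n$, so beliefs record visit counts. We turn these counts into incentives that keep some players cycling. Such incentives decay polynomially, and fixed payoff differences would normally overwhelm them. Second, independent beliefs give weight to combinations of moves that are never played. We use these combinations to cancel the fixed payoff differences to arbitrarily high order.

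\subsection{The Game}

The positive integers $s,r$ and the number $\delta>0$ are chosen in Section~\ref{sec:const}. Consider the following vertices of the cube $\{\pm1\}^3$:
\[
v_1=(1,1,1),\quad v_2=(-1,1,1),\quad v_3=(-1,-1,1),\quad v_{i+3}=-v_i\quad(i=1,2,3).
\]
They form a hexagon, as in Jordan's three-player matching pennies \cite{jordan}. The step from $v_k$ to $v_{k+1}$, where $v_7=v_1$, reverses the coordinate $i\equiv k\pmod 3$. The two remaining vertices are $\pm v_0$, where $v_0=(1,-1,1)$.

Three groups of players move in the following order. Each of these players has a single information set.
\begin{enumerate}
\item Each of $s$ \emph{selectors} chooses $0$ or $1$. Play enters the \emph{side branch} if all choose $1$, and the \emph{main branch} otherwise.
\item In each \emph{block} $j=1,\dots,r$, three \emph{cyclers} choose the coordinates $c_{j,i}$ of a vertex $c_j\in\{\pm1\}^3$.
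\item Each block has six \emph{counters}. Counter $(j,k)$ chooses $y_{j,k}\in\{0,1\}$ if called. In the main branch, if $c_j=v_k$ with $1\leq k\leq6$, then $(j,k)$ is the only counter of block $j$ that is called. In all other cases, all six are called.
\end{enumerate}
All these players initially store the move $1$.

A node reached after these moves is an \emph{outcome}. An outcome is \emph{regular} if it lies in the main branch and every $c_j$ is on the hexagon. There are $12^r$ regular outcomes. Let $o_1$ be the outcome at which every move is $1$, so that $o_1$ is reached in round~$1$. The regular outcomes and $o_1$ are terminal. All other outcomes are \emph{hidden}. Each hidden outcome is a singleton information set of one last player, who chooses between two terminal nodes.

We next assign a value $w(o)$ to each outcome. Let $\kappa=1/\sqrt2$ and
\begin{align*}
g(y,y')&=y-y'+\kappa yy',\\
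\psi(c,y)&=-1+\sum_{j=1}^r\Big[\sum_{i=1}^3c_{j,i}\,g(y_{j,i},y_{j,i+3})-3\sum_{k=1}^6y_{j,k}\Big].
\end{align*}
The function $\psi$ is affine in each variable. On $[0,1]^2$ we have $|g|\leq1$, and both partial derivatives of $g$ are smaller than $2$ in absolute value. Hence, on $[-1,1]^{3r}\times[0,1]^{6r}$,
\begin{equation}
\label{eq:psi}
\partial\psi/\partial y_{j,k}\leq-1,\qquad -22r\leq\psi\leq-1.
\end{equation}
For an outcome $o=(c,y)$ in the side branch, put
\[
w(o)=\psi(o)-\psi(o_1)+u(o_1).
\]

For an outcome $o$ in the main branch, let $\sigma(o)$ be the selectors' moves and let $o_j$ be the moves in block $j$. The count $12^r$ above refers to a fixed value of $\sigma$; in all there are $N=(2^s-1)12^r$ regular outcomes. In a regular outcome $\rho$, the component $\rho_j$ is a pair $(k,y)$, meaning that $c_j=v_k$ and $y_{j,k}=y$. Define
\[
\chi_{(k,y)}(o_j)=
\begin{cases}
1&\text{if $c_j=v_k$ and $y_{j,k}=y$,}\\
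-1&\text{if $c_j=v_0$ and $y_{j,k}=y$,}\\
0&\text{otherwise,}
\end{cases}
\]
and put
\begin{equation}
\label{eq:w}
w(o)=\sum_{\rho\text{ regular},\ \sigma(\rho)=\sigma(o)}u(\rho)\prod_{j=1}^r\chi_{\rho_j}(o_j).
\end{equation}
Note that $w(o)=u(o)$ at every terminal outcome.

\begin{definition}
The set $\BB$ consists of the pairs $(u,f_1)$ that satisfy the following conditions.
\begin{enumerate}
\item[(B1)] $|u(\rho)|<\delta$ for every regular $\rho$, and $|u(o_1)-\psi(o_1)|<\delta$.
\item[(B2)] At every hidden outcome $o$, the mean of the two payoffs under $f_1$ is $w(o)$, and the larger payoff is at least $w(o)+1$.
\end{enumerate}
\end{definition}

\subsection{The Constants}
\label{sec:const}

Let $\theta'=(1+\theta)/2$. Call a block \emph{calibrated} if the coins of its nine players all succeed in rounds $2,\dots,7$. For integers $d,K\geq1$, consider the following events, which depend only on the coins.
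\begin{itemize}
\item[$E_1$:] The coin of some selector succeeds in round $2$.
\item[$E_2$:] At least $d+1$ blocks are calibrated.
\item[$E_3$:] For no $t$ does the coin of a cycler fail in $\lceil Kt^{\theta'}\rceil$ consecutive rounds ending with round $t$.
\end{itemize}
Suppose that $\beta_t^h\geq\gamma t^{-\theta}$. Choose $s$ with $(1-\gamma/2)^s\leq\eta/3$, and then $d$ with
\begin{equation}
\label{eq:d}
d(1-\theta')\geq s+4 .
\end{equation}
Blocks are calibrated independently, each with probability at least $(\gamma/7)^{54}$. We can thus choose $r$ so that $E_2$ fails with probability at most $\eta/3$. The event $E_3$ fails with probability at most
\begin{equation}
\label{eq:E3}
3r\sum_{t\geq2}\exp\big(-\gamma Kt^{\theta'-\theta}\big),
\end{equation}
and we choose $K$ to make this at most $\eta/3$. Then $E=E_1\cap E_2\cap E_3$ has probability at least $1-\eta$. Finally, choose $\delta$ with
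\begin{equation}
\label{eq:delta}
N(42K)^d\delta<1/5 .
\end{equation}

\subsection{Proof of Theorem~\ref{th:neg}}

Given a belief $f$, let $p_l$ and $e_{j,k}$ be the probabilities of the move $1$ for selector $l$ and counter $(j,k)$. Let $x_j\in[-1,1]^3$ be the mean of $c_j$. Write $p=\prod_lp_l$ and $g_{j,i}=g(e_{j,i},e_{j,i+3})$.

\begin{definition}
A round $t\geq2$ is \emph{standard} if, at $f_t$, the unique best reply of every selector and every counter is $0$, every $g_{j,i}$ is nonzero, and the unique best reply of cycler $(j,i)$ is the sign of $g_{j,i}$.
\end{definition}

\begin{lemma}
\label{lem:cycle}
Let $t\geq2$. Suppose that $E_1$ occurs and that rounds $2,\dots,t-1$ are standard. Then all these rounds end at regular outcomes. If $E_3$ also occurs, every calibrated block satisfies
\[
\|x_j\|_1\leq42Kt^{\theta'-1}\qquad\text{at }f_t .
\]
\end{lemma}

\begin{proof}
Some selector revises to $0$ in round $2$ and keeps this move, so play stays in the main branch. Fix a block and omit its index. We claim that, at the start of each round $2,\dots,t$, the stored vertex is some $v_k$ on the hexagon, and each cycler $i\not\equiv k\pmod3$ stores the sign of $g_i$.

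At the start of round $2$, the vertex is $v_1$ and every $g_i$ equals $\kappa>0$. Suppose that the claim holds at the start of a standard round. Among the cyclers, only $i\equiv k$ can revise. If he does not, then $v_k$ is played. Among the counter beliefs only $e_k$ changes, and it enters only $g_i$. If he does, then $v_{k+1}$ is played, and all three cyclers play their preferred signs. Only the belief about the counter of $v_{k+1}$ changes, and it enters only $g_{i'}$ with $i'\equiv k+1$. The claim is preserved in both cases, which proves the first assertion.

Now let the block be calibrated. We have $g(1,1)>0$, $g(\frac12,1)<0$ and $g(\frac12,\frac12)>0$. Hence $v_1,\dots,v_6$ are played in rounds $2,\dots,7$, as far as these precede round $t$, and each counter revises to $0$ at its first call after round $1$. Thus $e_k=1/n_k$, where $n_k$ is the number of calls of counter $k$ so far. With $D_i=n_i-n_{i+3}$, we obtain
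\[
g_i=\frac{\kappa-D_i}{n_in_{i+3}} .
\]
So cycler $i$ prefers $-1$ when $D_i\geq1$, and prefers $1$ when $D_i\leq0$.

The integer $D_i$ starts at $0$. It rises by one only when $v_i$ is played, and then $c_i=1$. It falls by one only when $v_{i+3}$ is played, and then $c_i=-1$. During a stretch of rounds with $D_i\geq1$, it can therefore rise only until the cycler's coin first succeeds. During a stretch with $D_i\leq0$, it can fall only until that coin first succeeds. On $E_3$, this gives $|D_i|\leq1+Kt^{\theta'}\leq2Kt^{\theta'}$. Finally,
\[
(t-1)x=v_1+\sum_{k=1}^6(n_k-1)v_k=v_1+\sum_{i=1}^3D_iv_i .
\]
Hence $(t-1)\|x\|_1\leq21Kt^{\theta'}$, and $t-1\geq t/2$ gives the bound.
\end{proof}

\begin{lemma}
\label{lem:flat}
Let $(u,f_1)\in\BB$, and let $f$ agree with $f_1$ at all hidden outcomes. Then
\[
u(f)=p\,\Psi(x,e)+R(f),\qquad \Psi=\psi-\psi(o_1)+u(o_1),
\]
where $R$ has the following property. If $d+1$ blocks satisfy $\|x_j\|_1\leq\lambda$, then every partial derivative of $R$ with respect to a variable $p_l$, $x_{j,i}$ or $e_{j,k}$ is at most $N\delta\lambda^d$ in absolute value.
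\end{lemma}

\begin{proof}
By (B2), $u(f)$ is the expected value of $w$ at the outcome. The side branch contributes $p\Psi(x,e)$, because $\psi$ is affine in each variable. Let
\[
\pi_k(x_j)=\prod_{i=1}^3\frac{1+v_{k,i}x_{j,i}}2
\]
be the probability of $c_j=v_k$. Given the selectors' moves, the blocks are independent under $f$. Writing $\rho_j=(k_j,y_j)$, we see from \eqref{eq:w} that the main branch contributes
\[
R(f)=\sum_{\rho\text{ regular}}u(\rho)\,P_f[\sigma(\rho)]\prod_{j=1}^r\Big[\big(\pi_{k_j}(x_j)-\pi_0(x_j)\big)\,f\big(y_j\,|\,(j,k_j)\big)\Big].
\]
The factor $P_f[\sigma(\rho)]$, the bracketed factors, and all their first partial derivatives are at most $1$ in absolute value. The $j$th bracket vanishes at $x_j=0$, so it is also at most $\|x_j\|_1$ in absolute value. Each variable occurs in at most one factor. After differentiation, at least $d$ factors bounded by $\lambda$ therefore remain in each of the $N$ terms.
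\end{proof}

\begin{lemma}
\label{lem:margin}
At $f_t$, $t\geq2$, the partial derivatives of $p\Psi$ with respect to $p_l$ and $e_{j,k}$ are negative, and the one with respect to $x_{j,i}$ has the sign of $g_{j,i}$. All of them are at least $t^{-s-4}/5$ in absolute value.
\end{lemma}

\begin{proof}
Every selector and counter plays $1$ in round $1$. Hence each $p_l$ and $e_{j,k}$ is a fraction $m/n$ with $1\leq m\leq n<t$. In particular, $p\geq t^{-s}$. By \eqref{eq:psi} and (B1), we have $\Psi\leq-1/2$ and $\partial\Psi/\partial e_{j,k}\leq-1$. This proves the assertions for selectors and counters.

The derivative with respect to $x_{j,i}$ is $p\,g_{j,i}$, and
\[
g\Big(\frac mn,\frac{m'}{n'}\Big)=\frac{a+\kappa b}{nn'},\qquad a=mn'-m'n,\quad b=mm'\geq1 .
\]
Since $\sqrt2$ is irrational, $|a+\kappa b|\,|a-\kappa b|=|a^2-b^2/2|\geq1/2$. If $|a+\kappa b|\leq1$, then $|a-\kappa b|\leq1+\sqrt2\,b\leq5b/2$. In every case, then, $|a+\kappa b|\geq1/(5b)$, and so $|g_{j,i}|\geq t^{-4}/5$.
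\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:neg}]
(a) Under (B1), the bounds \eqref{eq:psi} and \eqref{eq:delta} give $|w|\leq22r+1$. Consider the payoffs that satisfy (B1) and have, after each hidden outcome, one entry above $22r+2$ and one below $-22r-2$. They form a nonempty open set, and for each of them some $f_1$ satisfies (B2).

Next, let $f_1$ be completely mixed. Choose distinct payoffs at the terminal outcomes that satisfy (B1). If $f_1$ equals $(q,1-q)$ at a hidden outcome $o$, use the payoffs $w(o)+B_o/q$ and $w(o)-B_o/(1-q)$. The numbers $B_o\geq1$ can be chosen one after another so as to avoid all ties.

(b) We show by induction that, on $E$, every round $t\geq2$ is standard. Suppose that rounds $2,\dots,t-1$ are standard. By Lemma~\ref{lem:cycle}, no hidden outcome has been reached, and Lemma~\ref{lem:flat} applies at $f_t$ with $\lambda=42Kt^{\theta'-1}$. By \eqref{eq:d} and \eqref{eq:delta}, the partial derivatives of $R$ are smaller than $t^{-s-4}/5$ in absolute value. By Lemma~\ref{lem:margin}, those of $u$ have the same signs as those of $p\Psi$. Since $u$ is affine in each variable, these signs determine the best replies. Hence round $t$ is standard.

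Lemma~\ref{lem:cycle} now gives $x_j\to0$ in a calibrated block, so play does not settle. Moreover, $p\to0$, and the probability of $c_j=\pm v_0$ under $f_t$ tends to $1/4$. The hidden outcomes thus have total probability at least $1/4-o(1)$ under $f_t$. By (B2), the optimality gap at a hidden outcome is at least its probability. This proves the bound on the gaps.

Finally, suppose only that $\beta_t^h\geq\gamma't^{-\theta}$ for some $\gamma'>0$. Choose $T\geq7$ so that the terms with $t>T$ in \eqref{eq:E3}, with $\gamma'$ in place of $\gamma$, contribute less than $1/2$. With positive probability, all coins succeed up to round $T$. Given this, $E$ has probability at least $1/2$.
\end{proof}

\section{Convergence at the Critical Revision Rate}
\label{sec:crit}

\begin{theorem}
\label{th:crit}
Let $u$ have no ties. Suppose that $\sum_t\beta_t^h=\infty$ for every $h$, and that $\beta_t^h\leq C/t$ for some constant $C$ and all $h,t$. Then, from every initial condition, play settles almost surely, and $f_t$ converges to a point of $\OO$ under which the final path has probability one.
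\end{theorem}

Assume that $|Z|\geq2$. Let $u_{\max}=\max_z|u(z)|$ and $\Delta_{\min}=\min_{z\neq z'}|u(z)-u(z')|$, and fix an integer $J>4|H|u_{\max}/\Delta_{\min}$. A round $\tau$ with at least one revision is a \emph{revision round}. It is \emph{clean} if it has exactly one revision and rounds $\tau+1,\dots,J\tau$ have none. The next lemma adapts Lemmas~2 and~3 of \cite{ca}.

\begin{lemma}
\label{lem:clean}
At most $|H||Z|$ consecutive revision rounds can be clean.
\end{lemma}

\begin{proof}
Let $\tau_1<\dots<\tau_M$ be consecutive revision rounds, all clean. Write $z^l=z_{\tau_l}$, and let $H_l$ be the set of information sets met by $z^1,\dots,z^l$.

Fix $l<M$ and $h\in H_l$, and let $z^m$ be the last of $z^1,\dots,z^l$ that meets $h$. From round $\tau_m$ until the start of round $\tau_{l+1}$, the set $h$ is visited at least $(J-1)\tau_m$ times, always with the same move. It had fewer than $\tau_m$ earlier visits. Hence $f=f_{\tau_{l+1}}$ gives probability at least $1-1/J$ to the stored move at every $h\in H_l$.

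Suppose that $H_{l+1}=H_l$, and let the revision in round $\tau_{l+1}$ replace $a$ by $b$ at $h$. Then $(a,f^{-h})$ reaches $z^l$, and $(b,f^{-h})$ reaches $z^{l+1}$, each with probability at least $1-|H|/J$. Therefore
\[
0<u(b,f^{-h})-u(a,f^{-h})\leq u(z^{l+1})-u(z^l)+4|H|u_{\max}/J .
\]
The last term is smaller than $\Delta_{\min}$, so $u(z^{l+1})>u(z^l)$. The pairs $(|H_l|,u(z^l))$ thus increase strictly in lexicographic order, and $M\leq|H||Z|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:crit}]
Reveal the coins in the order in which the information sets are reached. Condition on the history up to the first revision in a revision round $\tau\geq2C$. All unrevealed coins of rounds $\tau,\dots,J\tau$ fail with probability at least
\[
\prod_{t=\tau}^{J\tau}(1-C/t)^{|H|}\geq e^{-2C|H|J}=:q ,
\]
and then $\tau$ is clean. Whether $\tau$ is clean is known when the next revision round begins.

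Let $M=|H||Z|+1$. Starting from any revision round $\tau\geq2C$, with conditional probability at least $q^M$, each of the first $M$ revision rounds is clean if it occurs. By Lemma~\ref{lem:clean}, they cannot then all occur, and play settles. Repeating this over successive groups of $M$ revision rounds shows that play settles almost surely. Lemma~\ref{lem:limit} completes the proof.
\end{proof}

\begin{corollary}
Fix $\lambda\in(0,1)$ and $\theta\geq0$, and let $\beta_t^h=\lambda t^{-\theta}$. Play settles almost surely at an agent-form equilibrium, in every identical-interest game without ties and from every initial condition, if and only if $\theta=1$.
\end{corollary}

\begin{proof}
Theorems~\ref{th:neg} and~\ref{th:crit} cover $\theta\leq1$. If $\theta>1$, then with positive probability no coin ever succeeds. A single player who starts with the worse of two moves then keeps it forever.
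\end{proof}

\begin{remark}
If $u$ has no ties and all $\beta_t^h<1$, each revision round is clean with positive conditional probability. By Lemma~\ref{lem:clean}, play then settles with positive probability. Thus $1-\eta$ cannot be replaced by $1$ in Theorem~\ref{th:neg}.
\end{remark}

\section{Constant Inertia in Games with Observed Actions}
\label{sec:obs}

A \emph{game with observed actions} is either a single terminal node or begins with a \emph{stage}. In a stage, $n\geq1$ movers choose $a^i\in A^i$ simultaneously, each at one information set. Every profile $a\in A=\prod_iA^i$ leads to a game $G_a$ with observed actions. Different subgames $G_a$ share no information set.

\begin{theorem}
\label{th:obs}
Consider a game with observed actions, and let $\gamma\leq\beta_t^h\leq1-\gamma$ for some $\gamma>0$ and all $h,t$.
\begin{enumerate}
\item[(a)] If every stage has at most two movers and $u$ has no ties, then play settles almost surely from every initial condition.
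\item[(b)] For any numbers of movers and every $f_1$, there is a Lebesgue-null set of payoffs outside which play settles almost surely from every $a_1$.
\end{enumerate}
In both cases, $f_t$ converges almost surely to a point of $\OO$.
\end{theorem}

We extend any $w\in\RR^A$ multilinearly and identify moves with unit vectors. For a mixed profile $x$, define
\[
Q_{w,x}(a)=\sum_iw(a^i-x^i,x^{-i})+\sum_{i<j}w(a^i-x^i,a^j-x^j,x^{-ij}).
\]
This is the second-order expansion of $w(a)-w(x)$ at $x$, and it is exact when $n\leq2$. It satisfies
\begin{equation}
\label{eq:Qdiff}
Q_{w,x}(b,a^{-i})-Q_{w,x}(a)=w(b-a^i,x^{-i})+\sum_{j\neq i}w(b-a^i,a^j-x^j,x^{-ij}).
\end{equation}
Call two profiles \emph{adjacent} if they differ in exactly one coordinate. For $S=\prod_iS^i\subset A$, let $X(w,S)$ be the set of mixed profiles $x$ supported in $S$ such that $w(b,x^{-i})$ is constant in $b\in S^i$ for each $i$.

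\begin{lemma}
\label{lem:generic}
For almost every $w\in\RR^A$ and every $S$, the set $X(w,S)$ is finite, and $Q_{w,x}(a)\neq Q_{w,x}(a')$ for all $x\in X(w,S)$ and all adjacent $a,a'\in S$.
\end{lemma}

\begin{proof}
Generic finiteness is classical \cite{harsanyi}. We obtain both assertions by counting dimensions of semialgebraic sets \cite{bcr}. The profiles supported in $S$ form a set of dimension $m=\sum_i(|S^i|-1)$. Fix such an $x$, and split $\RR^{A^i}$ into the line through $x^i$ and the space $T^i$ of vectors with zero sum. The linear functionals of $w$ then form the direct sum, over all sets $I$ of movers, of the spaces
\[
T_I=\bigotimes_{i\in I}T^i\otimes\bigotimes_{i\notin I}\RR x^i .
\]
The condition $x\in X(w,S)$ consists of $m$ independent linear equations in $w$, all lying in summands with $|I|=1$. So the pairs $(w,x)$ that satisfy it form a set of dimension at most $|A|$. Its fiber over almost every $w$ is finite.

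Let $a$ and $a'=(b,a^{-i})$ be adjacent. If $x^j\neq a^j$ for some $j\neq i$, the functional \eqref{eq:Qdiff} has a nonzero component in $T_{\{i,j\}}$. Its vanishing is then one more independent equation. The corresponding pairs $(w,x)$ have dimension at most $|A|-1$ and project to a null set. If $x^{-i}=a^{-i}$, the vanishing of \eqref{eq:Qdiff} means that $w(a)=w(a')$, which also defines a null set.
\end{proof}

A visit to a stage is \emph{active} if one of its movers is dissatisfied. An active visit matches the letter $\mathsf A$ if all dissatisfied movers revise, $\mathsf N$ if none does, and $\mathsf O$ if exactly one does.

\begin{lemma}
\label{lem:words}
Almost surely, the following statements hold at every stage.
\begin{enumerate}
\item[(i)] If there are infinitely many active visits, every finite word in $\mathsf A,\mathsf N,\mathsf O$ is matched infinitely often by consecutive active visits.
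\item[(ii)] During the first $k$ visits, no mover's coin fails at more than $O(\log k)$ consecutive visits.
\end{enumerate}
\end{lemma}

\begin{proof}
Whether the stage is reached, and which of its movers are dissatisfied, is decided independently of its current coins. At an active visit, each letter is therefore matched with conditional probability at least $\gamma^n$. There are countably many words, so (i) follows from the conditional Borel--Cantelli lemma. A coin fails at $\ell$ given consecutive visits with probability at most $(1-\gamma)^\ell$, which gives (ii).
\end{proof}

From now on, fix a sample path with these properties, and suppose that it has infinitely many revisions. Choose a stage that has infinitely many revisions, while each of its subgames $G_a$ has finitely many. We will derive a contradiction.

Index the visits to this stage by $k$. Let $a_k$ be the profile played and $x_k$ the belief about its movers, so that $x_{k+1}=x_k+(a_k-x_k)/k$. Let $w_k(a)$ be the expected payoff in $G_a$ under the beliefs held at visit $k$. For $k\geq2$, these beliefs reach the stage with positive probability. Best replies are therefore those to $x_k$ in the normal-form game $w_k$. Define the scaled advantage of $b$ over $b'$ for mover $i$ by
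\[
\Gamma_k^i(b,b')=(k-1)\,w_k(b-b',x_k^{-i}).
\]

\begin{lemma}
\label{lem:drift}
The sequence $w_k$ converges to some $w$. If $a$ is played infinitely often, then $w(a)=u(z_a)$ for a terminal node $z_a$ of $G_a$. For all large $k$ and all $i,b$,
\begin{equation}
\label{eq:drift}
\Gamma_{k+1}^i(b,a_k^i)-\Gamma_k^i(b,a_k^i)\leq Q_{w_k,x_k}(b,a_k^{-i})-Q_{w_k,x_k}(a_k)+O(1/k).
\end{equation}
\end{lemma}

\begin{proof}
The value $w_k(a)$ changes only when $a$ is played. Suppose that this happens infinitely often. From some time on, play in $G_a$ follows one path $z_a$, and by Lemma~\ref{lem:words}(i) no information set of $G_a$ on this path is dissatisfied. Let $n_h$ be the visit counts at that time, and let $u_a$ denote expected payoff in $G_a$. After $\nu$ further visits, the value of $G_a$ is a rational function $\phi(\nu)$ with limit $u(z_a)$. At every nonnegative integer $\nu$, with $f$ the current belief,
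\[
\phi'(\nu)=\sum_{h\text{ in }G_a\text{ on }z_a}\frac{u_a(a^h,f^{-h})-u_a(f)}{n_h+\nu}\geq0 ,
\]
where $a^h$ is the stored move. A rational function has a constant sign near infinity, so $\phi$ is eventually nondecreasing. Hence $w_k$ converges and, for all large $k$,
\begin{equation}
\label{eq:mono}
w_{k+1}(a_k)\geq w_k(a_k),\qquad w_{k+1}(a)=w_k(a)\quad(a\neq a_k).
\end{equation}
It follows that $\Gamma_{k+1}^i(b,a_k^i)\leq k\,w_k(b-a_k^i,x_{k+1}^{-i})$. Expanding the right-hand side at $x_k$ and using \eqref{eq:Qdiff} gives \eqref{eq:drift}.
\end{proof}

In particular, the left-hand side of \eqref{eq:drift} is at most some constant $C_0>0$.

\begin{lemma}
\label{lem:Q}
Suppose either that $n\leq2$ and $u$ has no ties, or that $w$ has the properties in Lemma~\ref{lem:generic}. Then there is a function $Q:A\to\RR$ such that the right-hand side of \eqref{eq:drift} is $Q(b,a_k^{-i})-Q(a_k)+o(1)$, and $Q(a)\neq Q(a')$ whenever $a,a'$ are adjacent and both are played infinitely often.
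\end{lemma}

\begin{proof}
In the first case, take $Q=w$.

In the second case, we show that $x_k$ converges. By Lemma~\ref{lem:words}(ii), each mover played a best reply within the last $O(\log k)$ visits and has not revised since. The bound $C_0$ then gives
\begin{equation}
\label{eq:approx}
w_k(a_k^i,x_k^{-i})\geq\max_bw_k(b,x_k^{-i})-O(\log k/k).
\end{equation}
Let $W_k(x)=\sum_i[\max_bw_k(b,x^{-i})-w_k(x)]$, and define $W$ from $w$ in the same way. By \eqref{eq:mono} and \eqref{eq:approx},
\[
w_{k+1}(x_{k+1})\geq w_k(x_{k+1})\geq w_k(x_k)+W_k(x_k)/k-O(\log k/k^2).
\]
As in \cite{ms}, it follows that $\sum_kW_k(x_k)/k<\infty$.

The functions $W_k$ converge uniformly to the Lipschitz function $W$, and $\|x_{k+1}-x_k\|=O(1/k)$. If $W(x_k)\geq\epsilon$ at a large $k$, then $W_l(x_l)\geq\epsilon/2$ for $k\leq l\leq(1+c\epsilon)k$, with $c>0$ fixed. Since the series converges, this happens only finitely often. So every limit point of $x_k$ is a Nash equilibrium of $w$. There are finitely many of these and the steps tend to zero, so $x_k$ converges to one of them, say $x^*$.

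Let $S^i$ be the set of moves that $i$ plays infinitely often. Then $x^*$ is supported in $S$, and by \eqref{eq:approx} every move in $S^i$ is a best reply to $x^*$. Thus $x^*\in X(w,S)$, and we take $Q=Q_{w,x^*}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:obs}]
We first specify the null set in (b). At each information set in the subgames $G_a$, the limiting belief is either $f_1(\cdot|h)$ or a rational vector. Hence $w=Lu$, where $L$ belongs to a countable family of linear maps determined by the tree and $f_1$. Each $L$ is onto, since its rows are nonzero and have disjoint supports. For every stage and every such $L$, exclude the preimage of the null set in Lemma~\ref{lem:generic}. Lemma~\ref{lem:Q} now applies in both (a) and (b).

Choose $\Delta>0$ with $|Q(a)-Q(a')|\geq\Delta$ for all adjacent profiles that are played infinitely often. We consider only visits so late that no other profile is played and the $o(1)$ term in Lemma~\ref{lem:Q} is at most $\Delta/2$. Let
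\[
R_k=\max_{i,b}\Gamma_k^i(b,a_{k-1}^i).
\]
Revisions lead to best replies, so $R_{k+1}\leq R_k+C_0$. Moreover, $R_{k+1}\leq C_0$ if visit $k$ is inactive or matches $\mathsf A$. Thus $R_k\leq mC_0$ at the $m$th active visit after an $\mathsf A$.

By Lemma~\ref{lem:words}(i), consecutive late active visits match the word
\[
\mathsf A\ \mathsf N^{\ell_1}\mathsf O\ \mathsf N^{\ell_2}\mathsf O\cdots\mathsf N^{\ell_{|A|}}\mathsf O .
\]
Here the lengths are chosen successively so that $\ell_j\Delta/2>m_jC_0$, where $m_j$ is the number of letters before $\mathsf N^{\ell_j}$.

Let $k$ be the first visit of $\mathsf N^{\ell_j}$, and let $k'\geq k+\ell_j$ be the visit of the next $\mathsf O$. One profile $a$ is played at visits $k-1,\dots,k'-1$. At visit $k'$, one mover $i$ revises to a move $b$. If $Q(b,a^{-i})<Q(a)$, then \eqref{eq:drift} gives
\[
\Gamma_{k'}^i(b,a^i)\leq m_jC_0-\ell_j\Delta/2<0 ,
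\]
which is impossible because $b$ is a best reply. Hence $Q$ increases strictly at each of the $|A|$ letters $\mathsf O$. The profile does not change between these letters, so we obtain $|A|+1$ distinct profiles. This contradiction shows that play settles, and Lemma~\ref{lem:limit} gives the last assertion.
\end{proof}

\begin{remark}
In a game with one stage, $w=u$, so the null set does not depend on $f_1$. Best replies in an exact potential game are those of its potential. Hence classical FP with constant inertia settles almost surely at a pure Nash equilibrium, from every initial condition, for almost every potential and any number of players.
\end{remark}

\section{Conclusions and Future Works}
\label{sec:concl}

Fading memory cannot be dropped from the convergence theorem of \cite{ca}, but it can be replaced by growing inertia. Among revision probabilities proportional to $t^{-\theta}$, only $\theta=1$ leads to an agent-form equilibrium in all identical-interest games without ties. With observed actions, constant inertia is enough under the conditions of Theorem~\ref{th:obs}.

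Three questions remain open. Our counterexample matches the initial beliefs to the payoffs, and we do not know whether constant inertia suffices on every tree for almost every pair $(u,f_1)$. We do not know whether Theorem~\ref{th:obs}(a) holds with three or more simultaneous movers. Finally, rates such as $(\log t)/t$ lie between the ranges of Theorems~\ref{th:neg} and~\ref{th:crit}.

\end{document}
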